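# Searching and Bargaining along Long Chains of Middlemen

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the search-and-bargaining model of Nguyen, Subramanian and Berry on chains with any number of layers of middlemen, assuming equal populations and a positive cost on the first link. The sunk cost problem does not compound along such a chain. For patient agents, whatever the length and the meeting rates, endogenous delay destroys less surplus than half of the transaction costs paid at full capacity, and the constant one half is best possible. The division of the surplus is much more fragile. With identical links, patient agents and negligible costs, the producers' share tends to $3/\pi^2$ as the chain grows. If one interior link of a long and sufficiently profitable chain is slowed, then for sufficiently patient agents it creates a rent that, ties aside, goes entirely to the producers, the consumers or the middlemen. We determine which.

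## 1 Introduction

A good often changes hands many times before it is consumed. Each intermediary resells after his purchase price is sunk, and so he can be held up by his buyer. In the simplest account of resale this effect is multiplicative. Suppose that one item passes through $n$ middlemen, that the successive sales cost $C_0,\dots,C_n$, and that each sale splits its gain equally. By backward induction, trade requires a consumer value of at least $\sum_j 2^{n-j}C_j$. Without costs, the producer receives the fraction $2^{-(n+1)}$ of the value.

Nguyen, Subramanian and Berry (2013), henceforth NSB, found that a large market can respond to hold-up by slowing down. Their middlemen are long lived, hold at most one item, and meet partners at random. On a path with one layer of middlemen, producers and middlemen may reach agreement with probability less than one. This *endogenous delay* keeps inventories scarce, which improves the terms of resale enough to cover the sunk cost.

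We ask whether this remedy survives repeated resale. As we will see, delay occurs only on the first link, so a single probability must compensate every layer downstream. One might expect the volume of trade to collapse as layers are added. It does not. We describe three properties of the equilibrium, all for chains with equal populations and $C_0>0$. Throughout, $V$ is the consumers' value and $S$ is the total transaction cost of one item.

### Hold-up does not compound

Let $J^*$ be the largest volume of trade that the chain can carry, and let $tJ^*$ be the equilibrium volume. For patient agents, if $t<1$ then
$$\frac{V-S}{S}\le\frac{t}{1-t^2}.$$
The bound does not involve the length of the chain, the meeting rates or the location of the costs. For example, if the good is worth twice its cost, every chain runs at more than 61% of capacity. Theorem 4.1 gives a version for every discount factor, and the sharp bound on lost surplus.

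### Share of surplus on a uniform chain

Suppose that all links are identical and agents are patient. With negligible costs, the producers' share is $2/5$ with one layer of middlemen and $12/35$ with three, and it tends to $3/\pi^2\approx0.304$. With costs, the value below which there is delay tends to $\pi^2S/6$. Patience is a demanding assumption here. Above this threshold, the middlemen's fees vanish only if the discount rate per meeting is $o(n^{-3})$. See Theorem 5.1.

### A single slow link

Now slow one interior link of a long uniform chain by a fixed factor, however close to one. Keep $V$ above the threshold and the discount rate $o(1/n)$. Inventory queues up behind the slow link, and a rent appears.

Three lengths compete for this rent: the distance from the link to the producers, the distance to the consumers, and a length proportional to the logarithm of the agents' time horizon. The shortest sets the length of the queue. Ties aside, it also assigns the whole rent to the producers, the consumers or the middlemen, respectively. For very patient agents, a slow link in the upstream half therefore more than doubles the producers' payoff, while one in the downstream half reduces it to zero. See Theorem 5.2.

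### 1.1 Related Work

Search models of intermediation go back to Rubinstein and Wolinsky (1987). We use the game and the solution concept of NSB, who allow at most one middleman on each path and leave trade among middlemen to future work. They show that fees vanish for patient agents, and they find the threshold for delay when $n=1$. Nguyen, Subramanian and Berry (2016) characterize trade patterns and market segmentation for patient agents.

Wright and Wong (2014) study hold-up in chains of middlemen. Manea (2018) shows that the resale value of a single good declines exponentially across layers of intermediation. The closest work on chains with large populations is Nguyen (2012, 2017), where a proposer finds a feasible partner whenever one exists. In that model a limit stationary equilibrium can fail to exist. When it exists it is unique, and Nguyen uses it to study the division of surplus. Our results rely on the additional friction in NSB, namely that a meeting is wasted when the two inventories do not match. Glode, Opp and Zhang (2019) study long chains under asymmetric information, which is absent here.

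For fixed strategies, our inventories follow the mean-field equations of the totally asymmetric exclusion process, also called the ribosome flow model (Reuveni et al. 2011). Its stability is due to Margaliot and Tuller (2012), and the eigenvalue formula for its capacity to Poker et al. (2014). Its profiles with uniform rates and with one slow link are also known (Derrida, Domany and Mukamel 1992, Kolomeisky 1998). That literature takes the entry rate as given and has no prices. Our contribution is to show that bargaining fixes the entry rate and the prices through the *inverse squares* of the entries of the associated eigenvector, and to derive the three results above.

Section 2 sets up the game and Section 3 solves it. Section 4 bounds the cost of delay, Section 5 treats long chains, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Model

**Trading Network:** The nodes are $0,1,\dots,n+1$, with $n\ge1$. Node $0$ consists of producers, node $n+1$ of consumers with value $V$, and the other nodes of middlemen. All nodes have the same population, normalized to one. For $0\le i\le n$, link $i$ leads from node $i$ to node $i+1$ and has transaction cost $C_i\ge0$. We assume $C_0>0$ and write
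$$S_i=C_0+\dots+C_{i-1},\qquad S=S_{n+1}.$$

**The Bargaining Process:** In each period, link $i$ is drawn with probability $\pi_i>0$, and one agent is drawn uniformly at each of its ends. The two can trade if the upstream agent has an item and the downstream agent has none. A fair coin then selects one of them to make a take-it-or-leave-it offer. Producers and consumers who trade are replaced by identical agents. Middlemen stay forever and hold at most one item. All agents have discount factor $\delta\in(0,1)$.

**Replicated Economy:** As in NSB, we multiply the populations by $K$, replace $\delta$ by $\delta^{1/K}$, and let $K\to\infty$. This limit is taken before all others. It gives a market in continuous time with meeting rates $\pi_i$ and discount rate $r=\ln(1/\delta)$. The *patient limit* is the limit $r\to0$ on a fixed chain.

*Remark:* Multiplying $r$ and all the $\pi_i$ by a common factor only changes the unit of time, so we do not require $\sum_i\pi_i=1$. An unsubscripted $\pi$ is always $3.14\ldots$

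## 3 Solution Concept And Characterization Of Equilibrium

### 3.1 Limit stationary equilibrium

Let $\mu_i\in[0,1]$ be the fraction of agents at node $i$ who hold an item, with $\mu_0=1$ and $\mu_{n+1}=0$. Let $u_1(i)$ and $u_0(i)$ be the payoffs with and without an item, with $u_0(0)=0$ and $u_1(n+1)=V$. The reservation price at node $i$ and the gain from trade on link $i$ are
$$x_i=u_1(i)-u_0(i),\qquad z_i=x_{i+1}-x_i-C_i.$$
A proposer who meets a feasible partner gains $z_i^+=\max\{z_i,0\}$. On a chain, the payoff equations of NSB therefore read
$$u_1(i)=\frac{\pi_i}{2r}(1-\mu_{i+1})z_i^+,\qquad u_0(i+1)=\frac{\pi_i}{2r}\mu_i z_i^+\qquad(0\le i\le n).\tag{1}$$
Let $\lambda_i\in[0,1]$ be the probability that a feasible pair on link $i$ trades. In a steady state every link carries the same *volume* $J$:
$$\pi_i\lambda_i\mu_i(1-\mu_{i+1})=J\qquad(0\le i\le n).\tag{2}$$

**Definition 3.1.** *A limit stationary equilibrium is a solution of (1) and (2) with $\lambda_i=1$ whenever $z_i>0$ and $\lambda_i=0$ whenever $z_i<0$. It has delay if $J>0$ and some $\lambda_i<1$.*

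NSB also require the stationary distributions of the replicated inventory processes to converge to the point mass at $\mu$. This is automatic when $J>0$. By Kurtz's theorem (Ethier and Kurtz 2005, Chapter 11), the fluid limit is the ribosome flow model with positive rates $\pi_i\lambda_i$. Its unique steady state attracts every initial state (Margaliot and Tuller 2012). On a compact state space this implies the required convergence (Benaïm and Le Boudec 2011, Corollary 1).

We write $P=u_1(0)=x_0$ for the producers' payoff and $\Phi=\sum_i z_i$ for the total *fee*. Then
$$x_{n+1}=P+S+\Phi,\qquad u_0(n+1)=V-S-P-\Phi.$$
Thus $\Phi$ is the part of the surplus $V-S$ that appears in neither the producers' nor the consumers' payoff.

### 3.2 Capacity and weights

Put $a_i=\pi_i^{-1/2}$. Let $A$ be the symmetric matrix, indexed by the nodes, with $A_{i,i+1}=A_{i+1,i}=a_i$ and all other entries zero. Let $\sigma_*$ be its largest eigenvalue. We call $J^*=\sigma_*^{-2}$ the *capacity*. The next lemma is essentially due to Poker et al. (2014).

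**Lemma 3.2.** *No solution of (2) has $J>J^*$. For each $J\in(0,J^*]$, exactly one solution has $\lambda_1=\dots=\lambda_n=1$. It is given by*
$$\mu_i=\frac{J}{\pi_i(1-\mu_{i+1})}\quad(1\le i\le n),\qquad \lambda_0=\frac{J}{\pi_0(1-\mu_1)}.\tag{3}$$
*These quantities are continuous and strictly increasing in $J$, and tend to $0$ with $J$. Moreover $\mu_i<1$ for $i\ge1$, and $\lambda_0=1$ at $J=J^*$.*

**Proof:** See Appendix 7.1.

For this solution, put $\sigma=J^{-1/2}$ and define
$$\psi_{n+1}=1,\qquad \psi_i=\frac{\sigma(1-\mu_{i+1})}{a_i}\psi_{i+1}\quad(0\le i\le n),\qquad w_i=w_i(J)=\psi_i^{-2}.$$
By (2),
$$\frac{a_i\psi_{i+1}}{\sigma\psi_i}=\lambda_i\mu_i,\qquad \frac{w_i}{w_{i+1}}=\frac{\lambda_i\mu_i}{1-\mu_{i+1}}.\tag{4}$$
Hence $w_0,\dots,w_n$ are strictly increasing in $J$ and tend to $0$ with $J$. Adding the expressions for $\mu_i$ and $1-\mu_i$ gives
$$a_{i-1}\psi_{i-1}+a_i\psi_{i+1}=\sigma\psi_i\qquad(1\le i\le n+1),\tag{5}$$
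where the second term is absent for $i=n+1$. At $J=J^*$ we also have $a_0\psi_1=\sigma\psi_0$, so $\psi$ is the positive eigenvector of $A$.

### 3.3 The equilibrium

**Theorem 3.3.** *Let $\underline V=\sum_{j=0}^nC_j\prod_{i=j+1}^n(1+2r/\pi_i)$. If $V\le\underline V$, every equilibrium has $J=0$. If $V>\underline V$, there is exactly one equilibrium, it has $J>0$, and the following hold.*

*(i) We have $\lambda_1=\dots=\lambda_n=1$. There is a threshold $\bar V>\underline V$ such that delay occurs if and only if $V<\bar V$, and $P>0$ if and only if $V>\bar V$.*

*(ii) We have $0\le x_0\le\dots\le x_{n+1}\le V$ and*
$$z_i=\frac{2r}{J}\mu_iu_1(i),\qquad G_i:=\sum_{j=0}^i w_jx_j=w_iu_1(i),\qquad G_{n+1}=V.\tag{6}$$

*(iii) Fix $V>S$ and let $r\to0$. Then $\bar V\to\sum_iw_i(J^*)S_i$, and $(J,P)$ converges to the unique solution of*
$$V=\sum_{i=0}^{n+1}w_i(J)(P+S_i)\tag{7}$$
*on the curve $\Lambda=\{(J,0):0<J\le J^*\}\cup\{(J^*,P):P\ge0\}$.*

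**Proof:** See Appendix 7.2.

*Remark:* By (6), a unit of reservation price at node $i$ must be backed by $w_i$ units of consumer value. For $i\ge1$, this weight is the product of the seller-to-buyer ratios on the links downstream of $i$. These ratios take the place of the factors of two in the Introduction, and delay lowers all of them at once. For $n=1$, part (iii) gives the threshold $\big(1+\frac{\pi_0}{\pi_0+\pi_1}\big)C_0+C_1$ of NSB.

## 4 The Cost Of Endogenous Delay

At full capacity the weights can be exponentially large in $n$. The next result rests on the fact that a small reduction in volume brings their sum down to a constant.

**Theorem 4.1.** *(i) On every chain and for every discount factor, an equilibrium with $t=J/J^*<1$ satisfies*
$$\frac VS\le\left(1+\frac{t}{1-t^2}\right)\left(1+\frac{2r}{J^*(1-t^2)}\right)^{n}.\tag{8}$$

*(ii) For $V>S$, the volume $J$ in the patient limit satisfies*
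$$(J^*-J)(V-S)<\tfrac12\,J^*S.$$
*No constant smaller than $1/2$ is valid for all chains.*

**Proof:** See Appendix 7.3.

*Remark:* The left side in (ii) is the surplus lost per unit of time, and $J^*S$ is the flow of transaction costs at full capacity. In (8), length enters only through discounting. For fixed $t$, the second factor is close to one whenever $nr/J^*$ is small.

## 5 Comparative Studies On Long Chains

In this section $V>S>0$ are fixed and costs are spread evenly, so that $C_i=S/(n+1)$. When $n\to\infty$, the discount rate $r=r_n$ may be any sequence with $nr\to0$. On the chains below this gives $\underline V\to S$, so the equilibrium is unique for large $n$. Some such condition is needed, since $nr\to\infty$ gives $\underline V\to\infty$.

Both results involve the functions
$$Z(q)=\sum_{j\ge1}\frac{q^{j-1}}{(1+q+\dots+q^{j-1})^2},\qquad \rho(q)=\frac V{Z(q)}-S.$$
The $j$th term of $Z$ is nondecreasing on $[0,1]$ and equals $j^{-2}$ at $q=1$. So $Z$ is continuous and increases strictly from $Z(0)=1$ to $Z(1)=\pi^2/6$.

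### 5.1 Share Of Surplus

**Theorem 5.1.** *Let $\pi_i=1$ and $C_i=S/(n+1)$ for all $i$, and let $V>S$.*

*(i) For each $n$, in the patient limit,*
$$\bar V=\frac{W_nS}{2},\qquad P=\Big(\frac V{W_n}-\frac S2\Big)^+,\qquad\text{where } W_n=\frac{(n+2)(n+4)}{3}\sin^2\frac{\pi}{n+3}.$$

*Now let $n\to\infty$ with $nr\to0$.*

*(ii) If $V<\pi^2S/6$, define $q\in(0,1)$ by $Z(q)=V/S$. For large $n$ there is delay and $P=0$. Furthermore,*
$$\lambda_0\to\frac q{1+q},\qquad J\to\frac q{(1+q)^2},\qquad \Phi\to0.$$

*(iii) If $V>\pi^2S/6$, then $J/J^*\to1$. If also $n^3r\to\tau<\infty$, there is no delay for large $n$, and*
$$P\to\frac{3}{6+\tau}\,\rho(1),\qquad \Phi\to\frac{\tau}{6+\tau}\,\rho(1).$$
*If instead $n^3r\to\infty$, then $P\to0$ and $\Phi\to\rho(1)$.*

**Proof:** See Appendix 7.5.

*Remark:* Since $W_n\to\pi^2/3$, part (i) gives the limiting share $3/\pi^2$ when costs are negligible. For $\tau<\infty$, the limiting probability of agreement is discontinuous in $V$. It rises to $1/2$ as $V/S$ rises to $\pi^2/6$, and then jumps to $1$.

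### 5.2 The Rent Of A Slow Link

Let link $k$ have rate $\beta\in(0,1)$, and let all other links have rate $1$. Define the *queue length* $Q$ and the *patience length* $L$ by
$$Q=\#\{1\le i\le n:\mu_i>1/2\},\qquad L=\frac{\ln(1/r)}{\ln(1/\beta)}.$$

**Theorem 5.2.** *Fix $\beta\in(0,1)$ and $V>Z(\beta)S$, with costs spread evenly. Let $n\to\infty$ with $nr\to0$ and $k/n\to\xi\in(0,1)$. Then $J/J^*\to1$. For large $n$ the queue consists of the nodes $k-Q+1,\dots,k$, and*
$$Q=(1+o(1))\min\{k,\ n-k,\ L\}.$$
*Suppose also that $L/n\to\eta\in[0,\infty]$, and that one of $\xi$, $1-\xi$, $\eta$ is strictly smaller than the other two. Then:*

| Smallest | $\lim P$ | $\lim\Phi$ | $\lim u_0(n+1)$ | Delay for large $n$ |
|---|---|---|---|---|
| $\xi$ | $\rho(\beta)$ | $0$ | $V-S-\rho(\beta)$ | no |
| $1-\xi$ | $0$ | $0$ | $V-S$ | yes |
| $\eta$ | $0$ | $\rho(\beta)$ | $V-S-\rho(\beta)$ | yes |

**Proof:** See Appendix 7.6.

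*Remark:* In the first case the queue reaches the producers. Since $\rho(\beta)>\rho(1)$, they earn more than twice what they would on the uniform chain. In the second case, delay stops the queue at about the mirror image of the consumers in the slow link. The producers then earn nothing, however large the fixed value $V$ is.

In the third case the rent becomes a fee, which by (18) below arises on the links near $k$. This case applies whenever $1/r$ grows subexponentially in $n$. Fees vanish in the patient limit of each fixed chain, as they do on the networks of NSB, but one slow link makes the required patience exponential in the length.

## 6 Conclusions And Future Work

For patient agents, delay on a single link protects a whole chain from hold-up, at a cost that is bounded independently of its length. The division of the surplus, in contrast, can be overturned by a slight change in one meeting rate.

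Equal populations are a real restriction. With population sizes $N_i$, the weights in (7) become $N_iw_i/N_{n+1}$. We have not treated networks with competing routes, the ties in Theorem 5.2, or populations that stay finite while the chain grows.

## 7 APPENDIX

### 7.1 Proof of Lemma 3.2

Let $\phi$ be a positive eigenvector of $A$ for $\sigma_*$. Put $m_i=a_i\phi_{i+1}/(\sigma_*\phi_i)$ for $0\le i\le n$, and $m_{n+1}=0$. The eigenvalue equations give $m_0=1$ and $1-m_{i+1}=a_i\phi_i/(\sigma_*\phi_{i+1})>0$. Hence $\pi_im_i(1-m_{i+1})=J^*$, so $m$ solves (3) at $J^*$ with $\lambda_0=1$. Downward induction in (3) now gives all the claims for $J\le J^*$.

Suppose that a solution of (2) has $J>J^*$. If $\mu_{i+1}\ge m_{i+1}$, then $\mu_i\ge J/(\pi_i(1-\mu_{i+1}))>m_i$. Starting from $i=n$, we reach $\mu_0>1$, which is impossible. ∎

### 7.2 Proof of Theorem 3.3

*Equilibria without trade.* Suppose that $J=0$ and $V>\underline V$. Define $v_0=0$ and $v_{i+1}=(1+2r/\pi_i)v_i+C_i$, so that $v_{n+1}=\underline V$.

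Note that $\mu_i=0$ implies $u_0(i)=0$. Otherwise (1) gives $\mu_{i-1}>0$ and $z_{i-1}>0$, and link $i-1$ carries positive volume. In particular $x_{n+1}=V>v_{n+1}$.

Assume that $\mu_{i+1}=0$ and $x_{i+1}>v_{i+1}$. If $z_i\le0$, then $u_1(i)=0$ and $x_i\le0$, so $z_i\ge x_{i+1}-C_i>0$, a contradiction. Hence $z_i>0$, and $J=0$ forces $\mu_i=0$. Then
$$x_i=u_1(i)=\frac{\pi_i}{2r}(x_{i+1}-x_i-C_i),$$
which gives $x_i>v_i$. Downward induction ends with $\mu_0=0$, which is false. So $J=0$ implies $V\le\underline V$.

*Equilibria with trade.* If $J>0$, then every $\lambda_i>0$, and so every $z_i\ge0$. Hence $0\le x_0\le\dots\le x_{n+1}\le V$. For $1\le i\le n$ we have $u_1(i)\ge x_i\ge C_0>0$, so $z_i>0$ and $\lambda_i=1$. Thus $\mu$ and $\lambda_0$ are given by (3). If $J<J^*$, then $\lambda_0<1$ and $z_0=P=0$. Therefore $(J,P)\in\Lambda$.

On each link either $\lambda_i=1$ or $z_i=0$. So (1) is equivalent to
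$$\mu_iu_1(i)=(1-\mu_{i+1})u_0(i+1)=\frac{J}{2r}z_i.\tag{9}$$
Substituting into $x_i=u_1(i)-u_0(i)$ gives
$$\begin{aligned}
&x_0=P,\qquad z_0=\frac{2rP}{\pi_0(1-\mu_1)},\qquad x_{i+1}=x_i+C_i+z_i,\\
&z_i=\frac{\mu_i}{1-\mu_i}z_{i-1}+\frac{2r\,x_i}{\pi_i(1-\mu_{i+1})}\quad(1\le i\le n),\qquad V=x_{n+1}+\frac J{2r}z_n.
\end{aligned}\tag{10}$$
Conversely, take any $(J,P)\in\Lambda$. Equations (3), (9) and (10) define an equilibrium for the value $V=\mathcal V_r(J,P)$ given by the last formula in (10).

Traverse $\Lambda$ by increasing first $J$ and then $P$. By Lemma 3.2 and induction in (10), all the $x_i$ and $z_i$ are continuous and nondecreasing. On the first leg $\mathcal V_r$ increases strictly, because $z_n>0$. On the second leg it is affine in $P$ with slope at least one. As $J\to0$ we have $x_i\to v_i$, so $\mathcal V_r\to\underline V$.

Hence $\mathcal V_r$ is an increasing bijection from $\Lambda$ onto $(\underline V,\infty)$. This proves the opening claims and (i), with $\bar V=\mathcal V_r(J^*,0)$.

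*Part (ii).* By (4) and (9), $w_iu_1(i)=w_{i+1}u_0(i+1)$ for $0\le i\le n$. (When $i=0$ and $\lambda_0<1$, both sides vanish.) The sum defining $G_i$ therefore telescopes to $w_iu_1(i)$. The formula for $z_i$ is (9).

*Part (iii).* At a fixed point of $\Lambda$, (10) gives $z_i\to0$ and $x_i\to P+S_i$ as $r\to0$. By (6), $\mathcal V_r$ converges pointwise to the right side of (7). That function is continuous and increases strictly along $\Lambda$ from $S$ to $\infty$. Pointwise convergence of increasing functions to a strictly increasing limit implies convergence of their inverses. ∎

### 7.3 Proof of Theorem 4.1

*Part (i).* If $t=0$, then $V\le\underline V\le S(1+2r/J^*)^n$, since $J^*\le\pi_i$ for every $i$.

Let $0<t<1$, so that $P=0$. Let $m$ be the inventory profile at capacity. By (3), for $1\le i\le n$,
$$c_i:=\frac{\mu_i}{m_i}=t\,\frac{1-m_{i+1}}{1-\mu_{i+1}}\le t.$$
Put $g_i=\mu_i/(1-\mu_i)$, $T_0=0$ and $T_i=g_i(1+T_{i-1})$. We claim that
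$$T_i\le\frac{\mu_i}{m_i-\mu_i}=\frac{c_i}{1-c_i}\le\frac t{1-t}\qquad(1\le i\le n).$$
For $i=1$ this holds because $m_1<1$. For $i\ge2$ we have $c_{i-1}\le(1-m_i)/(1-\mu_i)$. By induction,
$$1+T_{i-1}\le\frac1{1-c_{i-1}}\le\frac{1-\mu_i}{m_i-\mu_i}.$$
Multiplying by $g_i$ proves the claim.

Next put $F_i=Jz_i/(2r)$. By (10),
$$F_0=0,\qquad F_i=g_iF_{i-1}+\mu_ix_i,\qquad V=x_{n+1}+F_n.$$
The function $H(a,b)=ab/(a+b)$ is nondecreasing, concave and homogeneous of degree one. It is therefore superadditive (Milne's inequality).

We show by induction that $F_i\le x_iH(T_i,1+T_i)$. This is clear for $i=0$. Using $x_{i-1}\le x_i$ and $\mu_i=H(g_i,1)$, we obtain
$$F_i\le x_i\big[H(g_iT_{i-1},\,T_i)+H(g_i,1)\big]\le x_iH(T_i,\,1+T_i).$$
With the bound on $T_i$, this gives
$$F_i\le\frac{t}{1-t^2}\,x_i,\qquad z_i\le\varepsilon x_i,\qquad\text{where }\varepsilon=\frac{2r}{J^*(1-t^2)}.$$
Since $x_1=C_0$ and $x_{i+1}\le(1+\varepsilon)x_i+C_i$, we have $x_{n+1}\le(1+\varepsilon)^nS$. Now $V=x_{n+1}+F_n$ yields (8).

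*Part (ii).* Let $t$ refer to the patient limit. There is nothing to prove if $t=1$. Otherwise, letting $r\to0$ in (8) gives $V-S\le St/(1-t^2)$. Hence
$$(1-t)(V-S)\le\frac{t}{1+t}S<\frac S2.$$

For sharpness, fix $n\ge2$ and a large $M$. Let $C_0=1$, let all other costs be zero, and take
$$\pi_0=\dots=\pi_{n-2}=4,\qquad\pi_{n-1}=2(M+1),\qquad\pi_n=\frac{M+1}M.$$
At $J=1$, (3) gives $\mu_n=M/(M+1)$ and $\lambda_0=\mu_1=\dots=\mu_{n-1}=1/2$. By (4), $w_n=M/(M+1)$ and $w_1=\dots=w_{n-1}=M/2$. By (7), the volume in the patient limit is therefore $1$ when
$$V=1+\frac M{M+1}+\frac{(n-1)M}2.$$

To bound the capacity from below, put $s=1/(n+2)$ and run (3) with $J=1+s/M$. Then $1-\mu_n=(1-s)/(M+1)>0$. By induction on $j$, as $M\to\infty$,
$$\lambda_{n-j}\mu_{n-j}\to\frac{1-(j-1)s}{2(1-js)}\in(0,3/4]\qquad(1\le j\le n).$$
For large $M$ this is a solution of (2), so $J^*\ge1+s/M$. Consequently
$$\frac{(J^*-1)(V-S)}{J^*S}\ge\frac{s}{M+s}\cdot\frac{(n-1)M}2\longrightarrow\frac{n-1}{2(n+2)}.$$
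The last expression tends to $1/2$ as $n\to\infty$. ∎

### 7.4 Estimates for long chains

The following facts hold as $n\to\infty$ in the settings of both Theorem 5.1 and Theorem 5.2.

Since $\sigma_*\le2\max_ia_i$, the capacity is bounded away from zero. Since $V>S$ and $nr\to0$, (8) keeps $t$, and hence $J$, bounded away from zero. By (6), uniformly in $i$,
$$z_i=O(r\,u_1(i)),\qquad u_1(i)=\sum_{j\le i}\frac{w_j}{w_i}x_j.\tag{11}$$

For $0<q\le1$ put $[j]_q=q^{-(j-1)/2}(1+q+\dots+q^{j-1})$, with $[0]_q=0$. Then $Z(q)=\sum_{j\ge1}[j]_q^{-2}$, and
$$j\le[j]_q\le q^{1/2}[j+1]_q,\qquad [j-1]_q+[j+1]_q=(q^{1/2}+q^{-1/2})[j]_q.$$
So if $J=q/(1+q)^2$ and the links $i,\dots,n$ have rate one, (5) gives
$$\psi_i=[n+2-i]_q.\tag{12}$$

For fixed $j$ and large $n$, (5) shows that $\psi_{n-j}$ is a fixed polynomial in $\sigma$, and so it is bounded. Then $u_1(n-j)\le V\psi_{n-j}^2=O(1)$ and $z_{n-j}\to0$. Therefore
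$$x_{n-j}=x_{n+1}+o(1)=P+S+\Phi+o(1)\qquad\text{for each fixed }j.\tag{13}$$

### 7.5 Proof of Theorem 5.1

Write $\theta=\pi/(n+3)$ and $\zeta=\pi^2/6$. At capacity,
$$\sigma_*=2\cos\theta,\qquad\psi_i=\frac{\sin((i+1)\theta)}{\sin\theta}.$$
In particular $J^*>1/4$ and $J^*\to1/4$.

*Part (i).* The classical identity $\sum_{j=1}^{m-1}\csc^2(j\pi/m)=(m^2-1)/3$, with $m=n+3$, gives $\sum_iw_i(J^*)=W_n$. These weights are symmetric under $i\mapsto n+1-i$, and $S_i+S_{n+1-i}=S$. So $\sum_iw_i(J^*)S_i=W_nS/2$. Now apply Theorem 3.3(iii).

*The limiting identity.* Pass to any subsequence on which $J$ converges. Its limit is $q/(1+q)^2$ for some $q\in(0,1]$. By monotonicity of the weights,
$$w_i\le w_i(J^*)\le\frac{\pi^2}{4\min\{i+1,\,n+2-i\}^2}.\tag{14}$$
This allows dominated convergence at both ends of the chain.

By (2) and (4), $w_i/w_{i+1}\le1/J$. So (11) gives $z_i\to0$ and $x_i=P+o(1)$ for each fixed $i$. Whenever $P>0$ we have $J=J^*$, and $w_i(J^*)\to(i+1)^{-2}$. With $h=\lfloor n/2\rfloor$, it follows that $G_h=\zeta P+o(1)$. Applying (12) and (13) to the other half of the sum $G_{n+1}$, we get
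$$V=\zeta P+Z(q)(P+S+\Phi)+o(1).\tag{15}$$

If $q=1$, (15) gives $V\ge\zeta S$.

If $q<1$, then eventually $J=q_n/(1+q_n)^2<J^*$ with $q_n\to q$, and so $P=0$. By (12), $w_i/w_{i+1}\le q_n$ for all $i$. Hence (11) gives $u_1(i)=O(1)$ and $\Phi=O(nr)\to0$. Now (15) gives $V=Z(q)S<\zeta S$. Also $\lambda_0=\psi_1/(\sigma\psi_0)\to q/(1+q)$.

Thus $V/S$ determines $q$, whatever the subsequence. This proves (ii). For $V>\zeta S$ it shows that $J/J^*\to1$ and
$$2P+\Phi\to\rho(1).\tag{16}$$

*The fee at capacity.* When $J=J^*$, (4) and (6) give $\Phi=\sum_{i=0}^n\nu_iG_i$, where $\nu_i=2r\sigma_*\psi_i\psi_{i+1}$. We have $2\sum_i\psi_i\psi_{i+1}=\sigma_*\sum_i\psi_i^2$ and $\sum_i\psi_i^2=(n+3)/(2\sin^2\theta)$. Hence
$$R:=\sum_i\nu_i=2r(n+3)\cot^2\theta\sim\frac{2rn^3}{\pi^2},\qquad\max_i\nu_i=O(R/n).$$
For every $i$ we have $P=G_0\le G_i\le V$. By (14), $G_i=G_h+o(1)$ uniformly for $\sqrt n\le i\le n-\sqrt n$. Therefore
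$$\Phi\ge RP,\qquad\Phi=R\,(\zeta P+o(1)).\tag{17}$$

*Part (iii).* Suppose that $n^3r\to\infty$. For each $n$, either $P=0$, or $J=J^*$ and $P\le V/R$ by (17). So $P\to0$, and (16) gives $\Phi\to\rho(1)$.

Suppose that $n^3r\to\tau<\infty$, and assume that $V<\bar V$ along a subsequence. Take the game with value $\bar V$, and multiply its value and costs by $V/\bar V$. The new game has value $V$, total cost $S'\le S$, and equilibrium $(J,P)=(J^*,0)$.

At $J=J^*$, the derivations of (15) and (17) require of the costs only that they be $O(1/n)$ per link. They therefore apply to the new game, and give $\Phi\to0$ and $V=\zeta S'+o(1)$. This contradicts $V>\zeta S$.

So there is no delay for large $n$. Since $\zeta R\to\tau/3$, (17) gives $\Phi=\tau P/3+o(1)$. Together with (16), this yields the stated limits. ∎

### 7.6 Proof of Theorem 5.2

We write $X\asymp Y$ if $X/Y$ lies between positive constants that do not depend on $n$ or on the node.

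*Step 1: the volume.* Let $d_i$ be the distance from node $i$ to $\{k,k+1\}$. The vector $(\beta^{d_i/2})_i$ satisfies the eigenvalue equation of $A$, with eigenvalue $\beta^{1/2}+\beta^{-1/2}$, at every node except the two ends. At the ends its entries tend to zero. So its Rayleigh quotient tends to $\beta^{1/2}+\beta^{-1/2}$, and
$$\limsup J^*\le\beta/(1+\beta)^2.$$
For large $n$ we may thus write $J=q/(1+q)^2$, where $q=q_n$ is bounded away from $0$ and $\limsup q\le\beta$.

*Step 2: the inventories.* By (5) and (12), $\psi_i=[n+2-i]_q$ for $i>k$, and $\psi_k=\sqrt\beta\,[n+2-k]_q$. Hence $w_i\asymp q^{n-i}$ for $i\ge k$. By (4), $\mu_i\le q/(1+q)<1/2$ for $i>k$.

Put $f_j=\psi_{k-j}/\psi_k$ for $0\le j\le k$, and $f_{-1}=\beta^{-1/2}\psi_{k+1}/\psi_k$. By (5), $f_{j-1}+f_{j+1}=\sigma f_j$ for $0\le j<k$. So
$$f_j=\alpha q^{j/2}+\alpha'q^{-j/2},\qquad\alpha+\alpha'=1,\qquad\alpha+q\alpha'=q^{1/2}f_{-1}=q/\beta+o(1).$$
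Solving, we find
$$\alpha=\frac{q(1-\beta)}{\beta(1-q)}+o(1)\asymp1,\qquad b:=\frac{\alpha'}\alpha=\frac{\beta-q}{q(1-\beta)}+o(1).$$
Let $y_j=bq^{-j}$, so that $f_j=\alpha q^{j/2}(1+y_j)$ and $1+y_j>0$. By (4),
$$\lambda_{k-j}\mu_{k-j}=\frac{f_{j-1}}{\sigma f_j}=\frac{1+qy_j}{(1+q)(1+y_j)}\qquad(0\le j\le k).$$

For $j=k$, the condition $\lambda_0\le1$ reads $y_k\ge-q$, with equality exactly when there is no delay. It follows that $1+y_j\ge1-q$ for all $j\le k$.

For $j<k$, we have $\mu_{k-j}>1/2$ if and only if $y_j<1$. So the queue consists of the nodes $\ell+1,\dots,k$, where $\ell=k-Q$. If $Q<k$, then $b\ge q^Q>0$, so there is delay and $P=0$.

*Step 3: the payoffs.* If $Q\ge1$ then $b<q^{Q-1}$, and $b$ is bounded in any case. With the lower bounds of Step 2, this gives $1+y_j\asymp q^{-(j-Q)^+}$ for $0\le j\le k$. Therefore
$$\frac{w_i}{w_k}\asymp q^{|i-\ell|-Q}\qquad(0\le i\le k).$$

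Put $U=u_1(k)=\sum_{i\le k}(w_i/w_k)x_i$. Since $x_i\le V$, we have $U=O(q^{-Q})$. For a lower bound, keep only the term $i=\max\{\ell,1\}$. It has $x_i\ge iS/(n+1)$ and $i(Q+1)\ge k$. As $k/n\to\xi>0$, there are positive constants $c,c'$ with
$$\frac{c\,q^{-Q}}{Q+1}\le U\le c'q^{-Q}.$$

Next, $u_1(i)=O(1+q^{|i-k|}U)$ for every $i$:

- For $i\le\ell$, the sum in (11) is bounded by a geometric series, so $u_1(i)=O(1)$.
- For $\ell\le i\le k$, we have $u_1(i)\le G_k/w_i=O(q^{k-i}U)$.
- For $i>k$, we have $u_1(i)=G_k/w_i+\sum_{k<j\le i}(w_j/w_i)x_j=O(q^{i-k}U+1)$.

Using (11) for the upper bounds and (1) for the lower bound on $z_k$, we conclude that
$$z_i=O\big(r+q^{|i-k|}rU\big),\qquad 2rU\le z_k\le\Phi=O(nr+rU),\qquad G_k\asymp q^{n-k}U.\tag{18}$$
Finally, (6), (12) and (13) give
$$V=G_k+Z(q)(P+S+\Phi)+o(1).\tag{19}$$

*Step 4: the queue.* Suppose that $Q$ is bounded along a subsequence. Then eventually $P=0$, and (18) gives $G_k\to0$ and $\Phi\to0$. So (19) gives $V\le Z(\beta)S$, contrary to assumption. Hence $Q\to\infty$.

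Since $-q^{k+1}\le b<q^{Q-1}$, we get $b\to0$ and thus $q\to\beta$. With Step 1 this proves $J/J^*\to1$. It also gives
$$U=\beta^{-(1+o(1))Q},\qquad G_k+Z(\beta)(P+\Phi)\to Z(\beta)\rho(\beta)>0.\tag{20}$$

Recall that $r=\beta^L$. We have $Q\le k$, $G_k\le V$ and $\Phi\le V$. By (18) and (20), it follows that
$$Q\le(1+o(1))\min\{k,\ n-k,\ L\}.$$
In the other direction, fix $\epsilon>0$. Along any subsequence, Step 2, (18) and (20) give three implications:

- (a) If $Q\le(1-\epsilon)k$, there is delay and $P=0$.
- (b) If $Q\le(1-\epsilon)(n-k)$, then $G_k\to0$.
- (c) If $Q\le(1-\epsilon)L$, then $\Phi\to0$.

By (20), the three conclusions cannot hold together along a subsequence. This proves the formula for $Q$.

*Step 5: the rent.* If $\xi$ is strictly smallest, then (b) and (c) apply, and (20) gives $P\to\rho(\beta)$. In particular $P>0$ for large $n$, so there is no delay. If $1-\xi$ is strictly smallest, then (a) and (c) apply. If $\eta$ is strictly smallest, then (a) and (b) apply, and (20) gives $\Phi\to\rho(\beta)$. In each case $u_0(n+1)=V-S-P-\Phi$ gives the remaining entry of the table. ∎
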